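# Optimal tomography of bosonic and fermionic Gaussian states in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $m$-mode Gaussian state to purified distance $\varepsilon$, with failure probability $\delta$, takes $\Theta((m^2+\log\delta^{-1})/\varepsilon^2)$ copies. This theorem of Chen et al. is information-theoretic and leaves efficient implementation open. We reach the same number of copies with polynomial-size circuits, for all fermionic and bosonic Gaussian states, pure or mixed. For bosons the number of copies remains independent of the energy, and the running time is polynomial in its logarithm. The proof rests on a fidelity bound for the highest-weight measurement that is uniform over spectra, a reduction of general bosonic states to gauge-invariant states of bounded occupation, and a procedure that undoes arbitrary squeezing by reusing the same copies.

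## 1 Introduction

A tomography protocol receives copies of an unknown state $\rho$ and returns a description of a nearby state $\hat\rho$. We measure the error by the purified distance $P=\sqrt{1-F^2}$, where $F(\rho,\hat\rho)=\|\sqrt\rho\sqrt{\hat\rho}\|_1$. It is an upper bound on the trace distance. A protocol has two costs, copies and time. For unstructured finite-dimensional states, the optimal number of copies is attained by an efficient circuit [PSTW25].

For Gaussian states on $m$ modes, Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen [CFG+26] proved that the optimal number of copies is
$$
n=\Theta\!\left(\frac{m^2+\log\delta^{-1}}{\varepsilon^2}\right). \tag{1.1}
$$
Their measurements are defined through the Howe and Kashiwara–Vergne decompositions, and they pose efficient implementation as an open problem. It has since been solved for pure fermionic states [PGM26]. For general mixed states, the efficient protocols known to us use order $m^3/\varepsilon^2$ copies or more, and the bosonic ones need further copies as the energy grows. We show that efficiency costs only a constant factor in copies.

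**Theorem (Main result).** *Let $0<\varepsilon,\delta\le 1/2$. There is a protocol that takes*
$$
n=O\!\left(\frac{m^2+\log\delta^{-1}}{\varepsilon^2}\right)
$$
*copies of an arbitrary $m$-mode Gaussian state $\rho$ and, with probability at least $1-\delta$, outputs a Gaussian state $\hat\rho$ with $P(\rho,\hat\rho)\le\varepsilon$ after*

- *$\mathrm{poly}(m,\varepsilon^{-1},\log\delta^{-1})$ gates and classical steps, for fermions;*
- *$\mathrm{poly}(m,\varepsilon^{-1},\log\delta^{-1},\log E)$ gates and classical steps, for bosons of energy $E$.*

*The constant in $n$ is absolute, and no bound on $E$ has to be known.*

The fermionic protocol is an ordinary qubit circuit. The bosonic one uses Gaussian gates together with qubit-controlled displacements and phase shifts (Section 5.1). The number of copies is optimal by the lower bound in (1.1). The time must depend on $\log E$, since describing a coherent state of energy $E$ already takes $\Omega(\log E)$ bits. The main result combines Theorems 4.1 and 5.5.

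### 1.1 High-level overview and challenges

We do not purify the state. We use the highest-weight measurement of a compact group, which can be carried out as a sequence of weak measurements. Three obstacles remain.

1. *Accuracy for every spectrum.* The usual large-deviation bound for this measurement loses a logarithm. We avoid the loss by comparing the outcome density on $n$ copies with the one on $n/2$ copies. This gives $\mathbf E\,F^{-n}\le e^{O(m^2)}$.
2. *Non-compactness.* The symplectic group is not compact. We show that Gaussian measurements learn the squeezing well enough to replace the state by a gauge-invariant one, and that hot modes can be attenuated at constant cost in accuracy. What is left is a problem about $\mathrm{SU}(m)$ with polynomially many photons.
3. *Energy.* Adaptive unsqueezing takes $\log\log E$ rounds, each of which normally consumes copies. We run a round coherently, round its answer to an almost deterministic value, and undo the round. The same copies then serve again.

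### 1.2 Related work

| States | Work | Copies (constant $\delta$) | Implementation |
|---|---|---|---|
| All fermionic | [CFG+26] | $O(m^2/\varepsilon^2)$ | left open |
| | [Rub26c] | $O(m^3/\varepsilon^2)$ | single-copy measurements |
| | **This work** | $O(m^2/\varepsilon^2)$ | **polynomial time** |
| All bosonic | [CFG+26] | $O(m^2/\varepsilon^2)$ | left open |
| | [BMEM25] | $O(m^3/\varepsilon^2)+\widetilde O(m\log\log E)$ | Gaussian measurements |
| | **This work** | $O(m^2/\varepsilon^2)$ | **polynomial time** |

Simple measurements cannot reach (1.1) on mixed states. Single-copy protocols need $\Omega(m^3/\varepsilon^2)$ copies [Rub26a, CMMP26]. Bosonic Gaussian measurements need cubically many copies [CMF+26] and cannot avoid a dependence on the energy [CGYZ26].

Several subclasses have simpler protocols with quadratically many copies. These include pure bosonic states [CMF+26, Rub26c], warm bosonic states [CMMP26], and bosonic states with covariance within $O(1/m)$ of the vacuum [Rub26b]. The last of these protocols estimates and undoes the squeezing before a non-Gaussian readout, as ours does for general states.

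The highest-weight measurement is due to Keyl [Key06] and was studied for compact groups in [BCV21]. Rubin [Rub26b, Rub26c] applied it to fermionic Gaussian states and obtained the optimal trace-distance rate at a fixed distance from the pure boundary. Theorem 3.1 needs no such gap. Its proof combines the fidelity argument of Haah et al. [HHJ+17] with negative moments, which [CFG+26] uses for pure states.

Realizing coherent-state measurements by weak isotropic measurements is an idea of Shojaee et al. and Jackson [SJR+18, Jac19]. Circuits for such measurements appear in [PGM26], the closest earlier work on efficiency; see also [QFT26]. We claim no novelty for the principle behind Theorem 2.1. We prove it in the form we need, with a reducible representation, an unknown highest weight and exponentially small error.

Adaptive unsqueezing is due to Bittel et al. [BMEM25]. Reusing copies after an almost deterministic measurement goes back to [Win99, Aar18], and randomly shifted grids are a standard tool of replicable learning [ILPS22].

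### 1.3 Organization of the paper

Section 2 presents the circuit for the highest-weight measurement, and Section 3 its accuracy on Gaussian states. Sections 4 and 5 give the fermionic and bosonic protocols. Section 6 lists open questions. The proofs are in Appendices A–D.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We assume $m\ge3$, since vacuum modes can be appended and traced out at the end.

## 2 Result: Efficient highest-weight measurements

Let $K=\mathrm{SO}(2m)$ or $K=\mathrm{SU}(m)$. In the first case weights lie in $\mathfrak a=\mathbb R^m$ and the positive roots are $e_i\pm e_j$, $i<j$. In the second they lie in $\mathfrak a=\{x\in\mathbb R^m:\sum_jx_j=0\}$ and the positive roots are $e_i-e_j$, $i<j$. Representations of $K$ extend to its complexification. For $h\in\mathfrak a$, the element $e^h$ multiplies a vector of weight $\lambda$ by $e^{\langle\lambda,h\rangle}$.

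Let $\pi$ be a finite-dimensional unitary representation. Write $\Pi_\lambda$ for the projection onto its highest-weight vectors of weight $\lambda$, and $d_\lambda$ for the dimension of the irreducible representation with that highest weight. By Schur's lemma,
$$
d_\lambda\,\pi(u)\Pi_\lambda\pi(u)^\dagger\,du \tag{2.1}
$$
is a POVM with outcomes $(\lambda,u)$, where $du$ is the Haar probability measure. This is the *highest-weight measurement*.

Call an element of $K$ *elementary* if it is a rotation in a coordinate plane or, for $\mathrm{SU}(m)$, applies opposite phases to two coordinates. Every element is a product of $O(m^2)$ elementary ones.

**Theorem 2.1.** *Suppose that all weights of $\pi$ have norm at most $B$, and let $0<\beta\le1/2$. There is a protocol using $\mathrm{poly}(m,B,\log\beta^{-1})$ qubit gates, classical steps and qubit-controlled gates $\pi(k)$ with $k$ elementary, with the following property. On any input, its output can be coupled to the outcome $(\lambda,u)$ of (2.1) so that, with probability at least $1-\beta$, it is $(\lambda,\tilde u)$ with $\tilde u$ within $\beta$ of $u$ modulo the maximal torus.*

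The protocol is as follows. Put $a=e^{\eta(e_1-e_2)}$ for a small $\eta>0$. The operator $Z=\int\pi(k^{-1}a^2k)\,dk$ is a scalar on each isotypic component. Apply $T$ times the instrument with outcome $k\in K$ and Kraus operators
$$
\pi(ak)\,Z^{-1/2}. \tag{2.2}
$$
Multiply the outcomes classically to get $g=ak_T\cdots ak_1$, and diagonalize $g^\dagger g=ue^hu^{-1}$. This gives $u$, and the growth rate of $h$ reveals $\lambda$. Appendix A contains the analysis.

## 3 Gaussian states and their highest weights

Two families of states fit this setting. In both, $\tau_p$ denotes the product of diagonal one-mode Gaussian states with mean occupations $p_1,\dots,p_m$. The family consists of the states $U_u\tau_pU_u^\dagger$, where $U_u$ is the Gaussian unitary of $u\in K$. On $n$ copies we take $\pi(u)=U_u^{\otimes n}$. We label a weight vector by $\nu\in\mathbb N^m$, where $\nu_j$ is the occupation of mode $j$ summed over the copies.

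### 3.1 Fermions

Here $K=\mathrm{SO}(2m)$, and the family contains all fermionic Gaussian states. For even $n$ the sign ambiguity of $U_u$ cancels, so $\pi$ is a representation. The weight is $\lambda=\nu-\frac n2(1,\dots,1)$, and the highest weights correspond to
$$
\Lambda_n=\{\nu:\ n\ge\nu_1\ge\dots\ge\nu_m,\ \ \nu_{m-1}+\nu_m\ge n\}.
$$

### 3.2 Gauge-invariant bosons

Here $K=\mathrm{SU}(m)$. Write $\Gamma$ for second quantization, so that $U_u=\Gamma(u)$ and $\operatorname{tr}\Gamma(X)=\det(I-X)^{-1}$ for $\|X\|<1$. The state with occupation matrix $N\succeq0$ is
$$
\rho_N=\det(I-X)\,\Gamma(X),\qquad X=N(I+N)^{-1}.
$$
We first measure the total photon number and then apply (2.1) in the resulting sector. The two outcomes determine $\nu$. For $n\ge m$ it ranges over $\Lambda_n=\{\nu:\nu_1\ge\dots\ge\nu_m\ge0\}$.

### 3.3 Accuracy of the estimate

On outcome $(\nu,u)$ we estimate
$$
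\hat\rho=U_u\,\tau_{\nu/n}\,U_u^\dagger. \tag{3.1}
$$
This depends on $u$ only modulo the maximal torus.

**Theorem 3.1.** *Let $\rho$ belong to either family, and let $n\ge4m$ be divisible by $4$. Then $\mathbf E\,F(\rho,\hat\rho)^{-n}\le e^{Cm^2}$. Consequently,*
$$
\Pr[P(\rho,\hat\rho)\ge\varepsilon]\le\exp\!\left(Cm^2-n\varepsilon^2/2\right).
$$

The proof is in Appendix B.

## 4 Result: Efficient sample-optimal tomography of fermionic Gaussian states

Each copy is stored in $m$ qubits by the Jordan–Wigner map.

> **Algorithm 1: Fermionic tomography**
>
> 1. Run the protocol of Theorem 2.1 on $\rho^{\otimes n}$, with $K=\mathrm{SO}(2m)$.
> 2. From its output $(\nu,\tilde u)$, return the covariance matrix of $U_{\tilde u}\tau_{\nu/n}U_{\tilde u}^\dagger$.

**Theorem 4.1.** *With $n=O((m^2+\log\delta^{-1})/\varepsilon^2)$, Algorithm 1 learns every fermionic Gaussian state to purified distance $\varepsilon$ with probability at least $1-\delta$, in time $\mathrm{poly}(n)$.*

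*Proof.* The weights have norm at most $n\sqrt m$. For elementary $k$, the unitary $U_k$ is generated by a product of two Majorana operators, which is a Pauli string up to a phase. A controlled $\pi(k)$ therefore takes $O(mn)$ gates.

By Theorem 3.1, a suitable $n$ of the stated order gives the ideal estimate (3.1) error at most $\varepsilon/2$, except with probability $\delta/2$. Moving $u$ by $\beta$ moves the estimate by $O(m\beta)$ in purified distance. Apply Theorem 2.1 with $\beta=c\,\varepsilon\delta/m$. ∎

## 5 Result: Efficient sample-optimal tomography of bosonic Gaussian states

The quadratures satisfy $[r_j,r_k]=i\Omega_{jk}$. We write $\rho(\mu,V)$ for the Gaussian state with mean $\mu$ and covariance matrix $V$, normalized so that the vacuum has $V=I$. We put $E=\operatorname{tr}V+|\mu|^2$, which is within a factor $4$ of the mean energy.

Real matrices commuting with $\Omega$ are identified with complex $m\times m$ matrices. With this identification, $\rho_N=\rho(0,I+2N)$.

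### 5.1 The computational model

We use hybrid circuits of qubits and modes, as in [LSS+24]. Each of the following counts as one step:

- preparing a qubit or a vacuum mode, applying a two-qubit gate, or measuring a qubit;
- a Gaussian unitary on at most two modes, generated by a Hamiltonian with bounded coefficients;
- a qubit-controlled displacement $e^{itq}$ or phase shift $e^{ita^\dagger a}$, with $|t|\le2\pi$.

Homodyne detection costs one step per bit read. A classical computer chooses the gates, and its steps count too. Squeezing by a factor $2^b$ takes $O(b)$ steps. So does a controlled displacement of size $2^b$, by conjugation with squeezers.

*Precision.* On successful runs, all numbers that occur, and the inverses of all matrices that we invert, are bounded by $2^{\mathrm{poly}}$. Here poly is a polynomial in $m$, $\varepsilon^{-1}$, $\log\delta^{-1}$ and $\log E$. We read homodyne outcomes and compute matrix factorizations with backward error $2^{-\mathrm{poly}}$. A Gaussian unitary computed from data is replaced by a product of gates whose symplectic matrix is equally close. That product is exactly Gaussian, and the analysis applies to the matrices actually used. The estimates below have constant-factor room for these errors, so we discuss them only for coherent operations.

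### 5.2 The protocol

Call a matrix $W$ a *$\Delta$-envelope* of $V$ if $V\preceq W\preceq2^\Delta V$. The first task is to find an envelope with constant $\Delta$. Below, $L$ is a positive integer that controls the failure probability.

**Theorem 5.1 (Energy-independent unsqueezing).** *Given $\bar E\ge2$ with $V\preceq\bar EI$, one can find a $32$-envelope of $V$ with probability at least $1-3\cdot2^{-L}$, in time $\mathrm{poly}(m,L,\log\bar E)$, from*
$$
O(m\log m+m\sqrt L+L)\le O(m^2+L)
$$
*copies of $\rho(0,V)$.*

With an envelope, Gaussian measurements estimate $V$ in relative Frobenius norm at the classical rate. This does not control the purified distance near pure states. It does bring the state close to a gauge-invariant one.

**Lemma 5.2 (Gauge averaging).** *Let $V_+=(V+\Omega V\Omega^{\mathsf T})/2$. Two copies of $\rho(0,V)$ can be turned into one copy of the gauge-invariant state $\rho(0,V_+)$ in $O(m)$ steps, and*
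$$
P\big(\rho(0,V),\rho(0,V_+)\big)\le2\,\big\|V^{-1/2}(\Omega V-V\Omega)V^{-1/2}\big\|_F.
$$

The resulting state may contain very many photons. For a diagonal matrix $0\prec Q\preceq I$, mixing each mode with the vacuum at transmissivity $Q_{jj}^2$ maps $\rho_N$ to $\rho_{QNQ}$. A suitable $Q$ loses little information.

**Lemma 5.3 (Attenuation).** *Let $M=QNQ$ satisfy $\frac12I\preceq Q^2+M\preceq2I$. If $P(\rho_M,\rho_{\hat M})\le\varepsilon_0\le10^{-3}$, then $\hat N=Q^{-1}\hat MQ^{-1}$ satisfies $P(\rho_N,\rho_{\hat N})\le52\,\varepsilon_0$.*

The attenuated state is covered by Sections 2 and 3.

**Proposition 5.4.** *If $M\preceq2I$, then $O((m^2+L)/\varepsilon_0^2)$ copies of $\rho_M$ and time $\mathrm{poly}(m,L,\varepsilon_0^{-1})$ suffice to find $\hat M\succeq0$ with $P(\rho_M,\rho_{\hat M})\le\varepsilon_0$, with probability at least $1-3\cdot2^{-L}$.*

As in [CFG+26], a balanced beam splitter turns two copies of $\rho(\mu,V)$ into one *centered copy* $\rho(0,V)$.

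> **Algorithm 2: Bosonic tomography**
>
> 1. Heterodyne $O(L)$ copies to obtain an upper bound $\bar E$ on $E$.
> 2. Find a $32$-envelope of $V$ from centered copies, by Theorem 5.1.
> 3. Use the envelope to obtain estimates $\hat\mu$ and $\hat V$ by Gaussian measurements. Compute the Williamson form $\hat V=SDS^{\mathsf T}$.
> 4. Apply the Gaussian unitary of $S^{-1}$ to further centered copies, and gauge-average them in pairs. Attenuate with $Q^2=\min\{I,\,2(I+D)^{-1}\}$.
> 5. Learn the occupation matrix $\hat M$ of the resulting state, by Proposition 5.4.
> 6. Return $\rho\big(\hat\mu,\ S(I+2Q^{-1}\hat MQ^{-1})S^{\mathsf T}\big)$.

**Theorem 5.5.** *Algorithm 2 uses $O((m^2+\log\delta^{-1})/\varepsilon^2)$ copies of any bosonic Gaussian state. With probability at least $1-\delta$, it halts in time $\mathrm{poly}(m,\varepsilon^{-1},\log\delta^{-1},\log E)$ and has error at most $\varepsilon$ in purified distance.*

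Theorem 5.1 is proved in Appendix C and the other statements in Appendix D.

## 6 Discussion and open questions

The optimal copy complexity of Gaussian tomography, including its dependence on $\delta$ and its independence of the energy, is compatible with polynomial time. The degrees of our polynomials are large, and we have not optimized them. The optimal gate count is open, as is the behavior of the bosonic protocol under noisy gates.

We replace the measurements of [CFG+26] and do not implement their purification channels or the underlying decompositions. Circuits for those would have other uses.

Our protocols also measure order $m^2/\varepsilon^2$ copies jointly. It would be useful to have efficient versions whose quantum memory does not grow as $\varepsilon\to0$.

## Appendix A. A circuit for the highest-weight measurement

### A.1 Representation theory background

We may assume $B\ge m^2$. Let $\alpha_i$ be the simple roots, $r\le m^2$ the number of positive roots, and $w$ their half-sum. Then $|\alpha_i|^2=2$ and $\langle w,\alpha_i\rangle=1$.

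The irreducible representation $\pi_\lambda$ has a unit highest-weight vector $v_\lambda$, character $\chi_\lambda$, and Casimir eigenvalue
$$
\mathcal C(\lambda)=|\lambda|^2+2\langle\lambda,w\rangle .
$$
Weyl's dimension formula gives $d_\lambda\le(2B)^r$ for $|\lambda|\le B$.

For $g$ in the complexified group, write $g^\dagger g=ue^hu^{-1}$ with $u\in K$ and $h$ dominant. The Iwasawa decomposition writes $g=\kappa\,e^{Y(g)/2}\,b$, with $\kappa\in K$, $Y(g)\in\mathfrak a$ and $b$ in the unipotent group of the positive roots. Thus
$$
e^{\langle\lambda,Y(g)\rangle}=\langle v_\lambda|\pi_\lambda(ue^hu^{-1})|v_\lambda\rangle,\qquad Y(g'g)=Y(g'\kappa)+Y(g). \tag{A.1}
$$

Kostant's convexity theorem [Kos73] states that $Y=Y(g)$ lies in the convex hull of the Weyl orbit of $h$. In particular, $h-Y$ is a nonnegative combination of simple roots, and
$$
|Y|\le|h|,\qquad |h-Y|\le\langle2w,h-Y\rangle. \tag{A.2}
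$$

### A.2 The drift of the measurement record

For $x\in\mathfrak a$ define
$$
\Psi(x)=\ln\int e^{\langle x,Y(ak)\rangle}\,dk,\qquad \theta=\frac{4\eta^2}{\dim K}.
$$
For a highest weight $\lambda$, Schur's lemma gives $e^{\Psi(\lambda)}=\chi_\lambda(a^2)/d_\lambda$. This is the value of $Z$ on the $\lambda$-isotypic component.

**Lemma A.1.** *If $\eta=cB^{-5}$ with $c$ small enough, then $|\Psi(x)-\theta\,\mathcal C(x)|\le10^{-4}\theta$ for all $x\in\mathfrak a$ with $|x|\le2B$.*

*Proof.* A random variable with $|X|\le s$ satisfies $\ln\mathbf Ee^X=\mathbf EX+\frac12\operatorname{Var}X+O(s^3)$. By (A.2), $|Y(ak)|\le2\sqrt2\,\eta$. Hence
$$
\Psi(x)=\Psi_2(x)+O(\eta^3|x|^3)
$$
for a polynomial $\Psi_2$ of degree at most two that vanishes at $0$.

For a highest weight $\lambda$, apply the same expansion to $X=2\eta\langle e_1-e_2,\omega\rangle$, where $\omega$ is a random weight of $\pi_\lambda$ counted with multiplicity. The Lie algebra is simple, so its generators are traceless and its trace form is a multiple of the inner product. Therefore $\mathbf EX=0$ and $\mathbf EX^2=8\eta^2\,\mathcal C(\lambda)/\dim K$. This gives
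$$
\Psi(\lambda)=\theta\,\mathcal C(\lambda)+O(\eta^3|\lambda|^3).
$$

The fundamental weights $\omega_i$ have norm at most $\sqrt m$. All $2\omega_i$ and $2\omega_i+2\omega_j$, including $i=j$, are highest weights of $K$. At these points $\Psi_2-\theta\mathcal C=O(\eta^3m^{3/2})$. By interpolation, the same bound holds for each coefficient of $\Psi_2-\theta\mathcal C$ in the coordinates $\langle x,\alpha_i\rangle/2$.

For $|x|\le2B$ we conclude that
$$
|\Psi(x)-\theta\,\mathcal C(x)|=O(\eta^3m^{7/2}B^2+\eta^3B^3)=O(\eta^3B^4).
$$
Since $\dim K\le2B$, the claim follows. ∎

Fix this $\eta$ and put $t=T\theta$. Let $\mathbf P_0$ be the law under which $k_1,\dots,k_T$ are independent and Haar distributed, and let $g=ak_T\cdots ak_1$.

Because $g$ ends in $k_1$, we may take $u$ to be Haar distributed and independent of $h$. By the second identity in (A.1) and Haar invariance, $Y=Y(g)$ is a sum of $T$ independent copies of $Y(ak)$.

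For a highest weight with $|\lambda|\le B$, define a probability measure and an event by
$$
d\mathbf P_\lambda=e^{\langle\lambda,Y\rangle-T\Psi(\lambda)}\,d\mathbf P_0,\qquad G_\lambda=\{|h-2t(\lambda+w)|<t/2\}.
$$
Averaging (A.1) over $u$ gives
$$
\mathbf E_0\big[e^{\langle\lambda,Y\rangle}\,\big|\,h\big]=\chi_\lambda(e^h)/d_\lambda. \tag{A.3}
$$

**Lemma A.2.** *If $t\ge C(m^2\log B+\log\beta^{-1})$, then $\mathbf P_\lambda(G_\lambda)\ge1-\beta/4$.*

*Proof.* We first locate $Y$. For $|x|\le1$, Lemma A.1 gives
$$
\ln\mathbf E_\lambda e^{\langle x,Y-2t(\lambda+w)\rangle}
=T\big(\Psi(\lambda+x)-\Psi(\lambda)\big)-2t\langle x,\lambda+w\rangle
\le t\,(|x|^2+2\cdot10^{-4}).
$$
Take a $\frac12$-net of the unit sphere with at most $5^m$ points. If $|Y-2t(\lambda+w)|\ge t/4$, some net point has inner product at least $t/8$ with this vector. Chernoff's bound with $|x|=1/16$ shows that this has probability at most $5^me^{-t/300}$.

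We next compare $h$ with $Y$. Put $X=-\ln|\langle v_{2w}|\pi_{2w}(u)|v_{2w}\rangle|^2$. Keeping only the top eigenvector of $\pi_{2w}(e^h)$ in (A.1) gives $\langle2w,h-Y\rangle\le X$. By (A.2), $|h-Y|\le X$.

For Haar $u$ and every integer $j\ge0$, Schur orthogonality and the dimension formula give
$$
\mathbf E_0\,e^{-jX}=1/d_{2jw}=(1+2j)^{-r}.
$$
These moments determine the law of $e^{-X}\in[0,1]$. So $X$ is chi-squared with $2r$ degrees of freedom, and $\mathbf E_0e^{X/4}=2^r$.

Under $\mathbf P_\lambda$, the conditional density of $u$ given $h$ is $d_\lambda e^{\langle\lambda,Y\rangle}/\chi_\lambda(e^h)\le d_\lambda$. Hence $\mathbf P_\lambda[X\ge t/4]\le d_\lambda2^re^{-t/16}$. The two failure probabilities sum to at most $\beta/4$. ∎

### A.3 Proof of Theorem 2.1

Choose the least $T$ allowed by Lemma A.2. It is polynomial in $m$, $B$ and $\log\beta^{-1}$. The protocol rounds the numbers $\langle h/(2t)-w,\alpha_i\rangle$ to integers, which specify a weight, and outputs this weight together with $u$. On $G_\lambda$ the rounding errors are below $\sqrt2/4$, so the weight is $\lambda$.

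*The ideal protocol.* Since $Z$ commutes with $\pi$, the POVM of the whole record has density $\pi(u)\pi(e^h)Z^{-T}\pi(u)^\dagger$ with respect to $\mathbf P_0$. Moreover,
$$
\pi(e^h)Z^{-T}\succeq e^{\langle\lambda,h\rangle-T\Psi(\lambda)}\,\Pi_\lambda .
$$
On $G_\lambda$ we have $\langle\alpha_i,h\rangle\ge t$ for all $i$. Hence $\chi_\lambda(e^h)\le(1+d_\lambda e^{-t})\,e^{\langle\lambda,h\rangle}$. By (A.3) and Lemma A.2,
$$
\mathbf E_0\big[\mathbf 1_{G_\lambda}e^{\langle\lambda,h\rangle-T\Psi(\lambda)}\big]\ge\frac{d_\lambda\,\mathbf P_\lambda(G_\lambda)}{1+d_\lambda e^{-t}}\ge(1-\beta/2)\,d_\lambda .
$$
As $u$ is independent of $h$, the POVM element for "$G_\lambda$ occurs and $u\in du$" dominates $1-\beta/2$ times (2.1). This gives the required coupling with failure probability $\beta/2$.

*The circuit.* Gram–Schmidt orthogonalization of a Gaussian matrix, followed by correcting the determinant in the last column, gives a map $x\mapsto k(x)$ that sends Lebesgue measure on a cube to Haar measure. Let $\mathcal W$ send a vector $\psi$ to the function $x\mapsto\pi(ak(x))\psi$. Then $\mathcal W^\dagger\mathcal W=Z$ has spectrum in $[\frac12,2]$. The instrument (2.2) applies the isometry $\mathcal WZ^{-1/2}$ and measures $x$.

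Let $\gamma>0$. From $\mathrm{poly}(m,\log\gamma^{-1})$ leading bits of $x$ we can compute a product $\tilde k(x)$ of elementary elements with $\|\tilde k(x)-k(x)\|\le\gamma$. The exception is a set of measure $\gamma^2$, where the Gaussian matrix is very large or nearly singular. The corresponding map $\widetilde{\mathcal W}$ is within $O(mB\gamma)$ of $\mathcal W$. So are the two polar isometries, because $Z$ is well conditioned. The remaining bits of $x$ are untouched by $\widetilde{\mathcal W}$ and need not be stored.

The map $\widetilde{\mathcal W}/2$ is a block of the following circuit.

1. Prepare the leading bits of $x$ in uniform superposition and apply $\pi(\tilde k(x))$, controlled on the bits of its angles.
2. Compute the integer $j=\langle e_1-e_2,\text{weight}\rangle$ by exact phase estimation.
3. Rotate a flag qubit to amplitude $e^{\eta j}/2$, and uncompute the work registers.

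We now use singular vector transformation [GSLW19, Theorem 26]. If all singular values of a block of a unitary are at least $1/4$, it implements the polar isometry of that block to error $\gamma$. It uses the unitary, its inverse and the reflections defining the block $O(\log\gamma^{-1})$ times.

Over $T$ steps these errors add up to $O(TmB\gamma)$. In each ideal step $x$ has density at most $2$, so the exceptional sets are met with probability at most $2T\gamma^2$. Otherwise the computed $\ln(g^\dagger g)$ has error $e^{O(T)}\gamma$. On $G_\lambda$ all roots are bounded away from zero on $h$, so $h$ and the coset of $u$ are stable under this error. A choice with $\log\gamma^{-1}=\mathrm{poly}(m,B,\log\beta^{-1})$ completes the proof. ∎

## Appendix B. Negative moments of the fidelity

We prove Theorem 3.1 for both families at once. Put $b_j=n-\nu_j$ for fermions and $b_j=n$ for bosons. Define
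$$
\Phi(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,\qquad \mathcal S=\sum_j\Phi(\nu_j,b_j).
$$

On vectors of occupation $\nu$, the operator $\tau_p^{\otimes n}$ is the scalar $\prod_jx_j^{\nu_j}(1-x_j)^{b_j}$. Here $x_j=p_j$ for fermions and $x_j=p_j/(1+p_j)$ for bosons. This scalar is at most $e^{-\mathcal S}$, with equality at $p=\nu/n$.

For a state $\sigma$ in the family and a unit highest-weight vector $v$ of occupation $\nu$, let
$$
f_{n,\nu}(\sigma)=\langle v|\sigma^{\otimes n}|v\rangle.
$$
On each isotypic component, $\sigma^{\otimes n}$ is a multiple of an element of the complexified group, or a limit of such multiples. So $f_{n,\nu}$ does not depend on the choice of $v$. Tensor products of highest-weight vectors are highest-weight vectors, and hence
$$
f_{n,\nu'+\nu''}=f_{n/2,\nu'}\,f_{n/2,\nu''}\qquad(\nu',\nu''\in\Lambda_{n/2}). \tag{B.1}
$$
If $D_n(\nu)$ is the dimension of the isotypic component, the outcome density of the measurement is
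$$
p_n(\nu,u)=D_n(\nu)\,f_{n,\nu}(U_u^\dagger\rho\,U_u).
$$

**Lemma B.1.** *For every $\sigma$ in the family, $f_{n,\nu}(\sigma)\le e^{-\mathcal S}F(\sigma,\tau_{\nu/n})^{2n}$.*

*Proof.* Any state $\omega$ in the family is conjugate under $K$ to a state $\tau_p$ that is proportional to some $e^h$ with $h$ dominant, or is a limit of such states. For bosons this holds in each photon-number sector. The largest eigenvalue of $\tau_p^{\otimes n}$ on an isotypic component is then attained at the highest weight. So $\omega^{\otimes n}$ has norm at most $e^{-\mathcal S}$ on the component of $\nu$.

Put $\tau=\tau_{\nu/n}$ and $F=F(\sigma,\tau)$. We have $\sqrt\tau\sigma\sqrt\tau=F^2\omega^2$ for some $\omega$ in the family. For bosons this follows from $\Gamma(X)\Gamma(X')=\Gamma(XX')$. For full-rank fermionic states it follows from the polar decomposition in the complexified spin group, and in general by taking limits. Therefore
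$$
e^{-\mathcal S}f_{n,\nu}(\sigma)=\langle v|(\sqrt\tau\sigma\sqrt\tau)^{\otimes n}|v\rangle=F^{2n}\,\|\omega^{\otimes n}v\|^2\le F^{2n}e^{-2\mathcal S}.\qquad∎
$$

We split each $\nu\in\Lambda_n$ as $\nu'+\nu''$. For bosons, round $\nu_j/2$ down and up, respectively. For fermions, round it towards and away from the integer $n/4$, respectively. The fermionic roundings are odd and monotone as functions of $\lambda_j$, so they preserve dominance.

In both cases $\nu',\nu''\in\Lambda_{n/2}$. Each of $\nu_j$, $b_j$ and $\nu_j+b_j$ is split into two parts that differ by at most one.

**Lemma B.2.** $D_n(\nu)\le e^{Cm^2}e^{\mathcal S/2}\sqrt{D_{n/2}(\nu')\,D_{n/2}(\nu'')}$.

*Proof.* We first compute $D_n$. For fermions put $y_i=2+2\cosh x_i$. The character of $\pi$ is $\prod_iy_i^{n/2}$, and the Weyl denominator is $\prod_{i<j}(y_i-y_j)$. Their product is $\det[y_i^{s_j}]$, where $s_j=n/2+m-j$.

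Let $l_i=\lambda_i+m-i$. The multiplicity of $\lambda$ is the coefficient of $e^{\langle l,x\rangle}$ in this determinant, namely $\det\big[\binom{2s_j}{s_j+l_i}\big]$. Now
$$
\binom{2s_j}{s_j+l_i}=\frac{(2s_j)!}{(s_1+l_i)!\,(s_1-l_i)!}\prod_{s_j<s\le s_1}(s^2-l_i^2).
$$
The last product is monic of degree $j-1$ in $-l_i^2$, so it contributes the Vandermonde determinant $\prod_{i<j}(l_i^2-l_j^2)$. The dimension $d_\lambda$ is proportional to the same product. Hence
$$
D_n(\nu)=c_m\prod_j\frac{(n+2m-2j)!}{(\nu_j+2m-1-j)!\,(n-\nu_j+j-1)!}\prod_{i<j}(\nu_i-\nu_j+j-i)^2(\nu_i+\nu_j-n+2m-i-j)^2 .
$$

For bosons, the Cauchy identity gives $D_n(\nu)=s_\nu(1^m)s_\nu(1^n)$ in terms of Schur polynomials. The hook-content formula turns this into
$$
D_n(\nu)=c_m\prod_j\frac{(n+\nu_j-j)!}{(\nu_j+m-j)!\,(n-j)!}\prod_{i<j}(\nu_i-\nu_j+j-i)^2 .
$$
In each case $c_m$ depends only on $m$.

Thus $D_n(\nu)$ equals $c_m\prod_j\binom{\nu_j+b_j}{\nu_j}$ times a fixed list of $O(m^2)$ factors $(\varphi+s)^{\pm1}$. Here $s$ is an integer and $\varphi$ is a linear form in $(n,\nu)$. There are two types of factors:

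- $s\ge1$, and $\varphi$ is nonnegative on all highest weights;
- for bosons only, $-m<s\le0$, and $\varphi$ is $n$ or $n+\nu_j$.

Let $\varphi'$ be the value of $\varphi$ at $(n/2,\nu')$ or at $(n/2,\nu'')$. Then $|\varphi'-\varphi/2|\le1$. For the second type we also have $2m\le\varphi'\le\varphi$. In both cases the ratio $(\varphi+s)/(\varphi'+s)$ lies in $[1/6,6]$. These factors together contribute at most $e^{Cm^2}$.

It remains to treat the binomial coefficients. By Stirling's formula,
$$
\phi(a)=\frac{a!}{\sqrt{\lfloor a/2\rfloor!\,\lceil a/2\rceil!}}
$$
is within an absolute constant factor of $(2a/e)^{a/2}$ for all integers $a\ge0$. The $j$-th binomial coefficient, divided by the geometric mean of its two counterparts, is therefore
$$
\frac{\phi(\nu_j+b_j)}{\phi(\nu_j)\,\phi(b_j)}\le C\,e^{\Phi(\nu_j,b_j)/2}.\qquad∎
$$

*Proof of Theorem 3.1.* Write $F=F(\rho,\hat\rho)$ and $f=f_{n,\nu}(U_u^\dagger\rho\,U_u)$. By Lemma B.1, outcomes with $F=0$ have density zero. For the others, Lemma B.1, (B.1) and Lemma B.2 give
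$$
p_n(\nu,u)\,F^{-n}\le D_n(\nu)\,e^{-\mathcal S/2}\sqrt f\le e^{Cm^2}\sqrt{p_{n/2}(\nu',u)\,p_{n/2}(\nu'',u)} .
$$
The maps $\nu\mapsto\nu'$ and $\nu\mapsto\nu''$ are at most $3^m$-to-one, and $p_{n/2}$ is a probability density. Summing over $\nu$, integrating over $u$ and applying Cauchy–Schwarz gives $\mathbf EF^{-n}\le3^me^{Cm^2}$. The tail bound follows from Markov's inequality. ∎

## Appendix C. Unsqueezing with reused copies

We prove Theorem 5.1. Put $d=2m$, and write $\Sigma'\approx_s\Sigma$ if $2^{-s}\Sigma\preceq\Sigma'\preceq2^s\Sigma$.

### C.1 Improving an envelope

For $A\succ0$ let $A^\circ=\Omega A^{-1}\Omega^{\mathsf T}$. This operation reverses the order, and Williamson's theorem gives $V^\circ\preceq V$. So $V\preceq\bar EI$ implies $V\succeq\bar E^{-1}I$. Hence $\bar EI$ is a $\Delta_0$-envelope with $\Delta_0=2\log_2\bar E$.

We use the Arthurs–Kelly measurement [AK65]. Prepare $d$ pointer modes whose positions $x$ and momenta $y$ are uncorrelated, with covariance matrices $A$ and $A^{-1}$. Apply $\exp(-i\,r^{\mathsf T}y)$, which maps $x$ to $x+r+\frac12\Omega y$, and measure $x$. On $\rho(\mu,V)$ the outcome has distribution $\mathcal N(\mu,\Sigma/2)$, where
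$$
\Sigma=V+A+\tfrac14A^\circ\succeq V. \tag{C.1}
$$

Given a $\Delta$-envelope $W$, we always choose $A=2^{-\Delta/2}W$. Then both $A$ and $A^\circ$ are at most $2^{\Delta/2}V$, so
$$
\Sigma\preceq2^{\Delta/2+2}\,V. \tag{C.2}
$$
For $\Delta\ge32$ it follows that
$$
\Sigma'\approx_{\Delta/16}\Sigma\quad\Longrightarrow\quad 2^{\Delta/16}\,\Sigma'\ \text{ is a }\tfrac34\Delta\text{-envelope}. \tag{C.3}
$$

From $k$ centered copies we form the empirical matrix $\hat\Sigma=\frac2k\sum_ix_ix_i^{\mathsf T}$.

**Lemma C.1.** *For $k\ge200m$ and $s\ge1$, we have $\hat\Sigma\approx_s\Sigma$ except with probability $2e^{-cks}$.*

*Proof.* After whitening, the claim concerns the singular values of a $k\times d$ standard Gaussian matrix with $d\le k/100$. Each of the events $\sigma_{\max}\ge\sqrt k+\sqrt d+t$ and $\sigma_{\min}\le\sqrt k-\sqrt d-t$ has probability at most $e^{-t^2/2}$ [DS01]. This gives the upper bound for all $s$ and the lower bound for $s\le10$.

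For $s\ge10$ use the estimate $\Pr[\sigma_{\min}\le t\sqrt k]\le(2et)^{k-d+1}$ [HMT11, Proposition A.3]. At $t=2^{-s/2}$ it is at most $2^{-ks/8}$. ∎

**Lemma C.2.** *A $\Delta_1$-envelope with $\Delta_1\ge32$ can be improved to a $32$-envelope using $O(m\log\Delta_1+L)$ copies, with failure probability at most $2^{-L}$.*

*Proof.* While $\Delta\ge32$, measure $\lceil C(m+L/\Delta)\rceil$ fresh copies and apply (C.3) with $\Sigma'=\hat\Sigma$. By Lemma C.1, the round fails with probability at most $2^{-L-\Delta}$. The values of $\Delta$ decrease geometrically. Summing over the rounds gives both claims. ∎

Starting from $\Delta_0$, this would cost $O(m\log\log\bar E+L)$ copies. We now make the rounds with large $\Delta$ nondestructive.

### C.2 Stable rounding of positive definite matrices

**Lemma C.3.** *Let $h\ge d$ and $1\le s\le h$ be integers. There is a map $\mathcal R_z$ on positive definite $d\times d$ matrices, depending on a random seed $z$, with the following properties.*

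1. *For all $z$ and $\Sigma$, we have $\mathcal R_z(\Sigma)\approx_{16dh}\Sigma$.*
2. *For each $\Sigma$, with probability at least $1-3ds/h$ over $z$, the map $\mathcal R_z$ is constant on $\{\Sigma':\Sigma'\approx_s\Sigma\}$.*
3. *On rational inputs, $\mathcal R_z$ is computable in time polynomial in $h$ and the input length.*

*Proof.* The seed consists of a uniform $z_0\in\{0,\dots,h-1\}$ and, for each $i>j$, an independent uniform multiple $z_{ij}\in[0,1)$ of $2^{-3h}$.

Write $\Sigma=XDX^{\mathsf T}$ with $X$ unit lower triangular and $D$ diagonal. Let $t_i$ be the largest element of $z_0+h\mathbb Z$ not exceeding $\log_4D_{ii}$. Put
$$
\tilde D=\operatorname{diag}(4^{t_i}),\qquad R=\operatorname{diag}(2^{6hi}),\qquad G=R\tilde D^{1/2},\qquad Y=G^{-1}XG .
$$
Then $\tilde D\preceq D\preceq4^h\tilde D$.

There is a unique unit lower triangular $H$ such that $H_{ij}\in z_{ij}+\mathbb Z$ and $(HY)_{ij}\in[0,1)$ for all $i>j$. Indeed, the identity
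$$
(HY)_{ij}=H_{ij}+\sum_{j<l\le i}H_{il}Y_{lj} \tag{C.4}
$$
determines each row of $H$ from right to left. Define $\tilde X=GH^{-1}G^{-1}$ and $\mathcal R_z(\Sigma)=\tilde X\tilde D\tilde X^{\mathsf T}$. The output depends only on $(\tilde D,H)$. The computation is rational arithmetic on numbers of polynomial length, which proves (3).

For (1), note that
$$
\tilde D^{-1/2}\tilde X^{-1}XD^{1/2}=R\,(HY)\,R^{-1}(D\tilde D^{-1})^{1/2}.
$$
The matrix $HY$ is unit lower triangular with entries bounded by $1$. So $\|HY\|\le d$ and $\|(HY)^{-1}\|\le d2^d$. The displayed matrix and its inverse therefore have norm at most $2^{6dh+3h}\le2^{8dh}$. This gives (1).

For (2), let $\Sigma'\approx_s\Sigma$, and mark its data with primes. The entries of $D$ are Schur complements, which are monotone in $\Sigma$. Hence $|\log_4D'_{ii}-\log_4D_{ii}|\le s/2$. Except with probability $d(s+1)/h$, the grid $z_0+h\mathbb Z$ misses all $d$ of these intervals, and then $\tilde D'=\tilde D$ for every such $\Sigma'$.

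Assume this. The matrix $J=D^{-1/2}X^{-1}X'D'^{1/2}$ has norm at most $2^{s/2}$, and
$$
Y^{-1}Y'=R^{-1}(D\tilde D^{-1})^{1/2}\,J\,(\tilde DD'^{-1})^{1/2}R .
$$
This matrix is unit lower triangular. Its entries below the diagonal are at most $2^{-6h+h+s/2}\le2^{-4h}$ in absolute value. So $HY'$ differs from $HY$ by at most $d2^{-4h}\le2^{-3h}$ in each entry.

By uniqueness, $H'=H$ unless some $(HY)_{ij}$ with $i>j$ lies within $2^{-3h}$ of $0$ or $1$. By (C.4), this entry is the fractional part of $z_{ij}$ plus a number independent of $z_{ij}$. The probability that some entry is so close is at most $3\binom d22^{-3h}\le1/h$. The two failure probabilities sum to at most $3ds/h$. ∎

### C.3 A nondestructive round

**Lemma C.4.** *Let $W$ be a $\Delta$-envelope with $512d^2\le\Delta\le\Delta_0$. There is a circuit of size $\mathrm{poly}(m,\log\bar E)$, acting on $200m$ centered copies, whose output is within trace distance $Cm\Delta^{-1/4}$ of the following: a random $\frac34\Delta$-envelope, in tensor product with the unchanged copies.*

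*Proof.* Put $h=\lfloor\Delta/(256d)\rfloor$ and $s=\lceil\sqrt h\rceil$. Draw a seed $z$ for Lemma C.3. Let $\mathcal U$ be the following unitary on the copies and fresh ancillas.

1. Prepare the pointers and couple them to the copies, as in (C.1).
2. Write an approximation of each pointer position into a qubit register.
3. Reversibly compute the empirical matrix $\hat\Sigma$ of these approximations, and then $\mathcal R_z(\hat\Sigma)$. Write a failure symbol if $\hat\Sigma$ is singular.

Step 2 is phase estimation of the displacement $e^{2\pi iq/(4b)}$. It is diagonal in the position $q$. For $|q|\le b$ it has error at most $\zeta$, except with probability $\zeta$, and uses $O(\log(b/\zeta))$ controlled displacements. Its registers, if measured, would therefore contain exact samples from $\mathcal N(0,\Sigma/2)$ with this classical noise added.

The eigenvalues of $\Sigma^{\pm1}$ and the number $2^s$ are at most $\mathrm{poly}(\bar E)$. So with $b,\zeta^{-1}=\mathrm{poly}(m,\bar E)$, the following holds except with probability $1/h$: if the exact empirical matrix is $\approx_{s-1}\Sigma$, then the computed one is $\approx_s\Sigma$.

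Measure the register holding $\mathcal R_z(\hat\Sigma)$, apply $\mathcal U^{-1}$, and discard the ancillas. Let $\gamma_z$ be the probability that the result differs from $\mathcal R_z(\Sigma)$. By Lemmas C.1 and C.3,
$$
\mathbf E_z\gamma_z\le\frac{3ds}h+2e^{-cm(s-1)}+\frac1h=O(m^{3/2}\Delta^{-1/2}).
$$

Fix $z$ and purify the input. The final state, including the measurement record, has overlap $(1-\gamma_z)^2$ with the initial state together with the record $\mathcal R_z(\Sigma)$. Their trace distance is therefore at most $\sqrt{2\gamma_z}$. Its average over $z$ is $O(m\Delta^{-1/4})$.

Finally, $16dh\le\Delta/16$. By (C.3), $2^{\Delta/16}\,\mathcal R_z(\Sigma)$ is a $\frac34\Delta$-envelope for every $z$. ∎

### C.4 Proof of Theorem 5.1

One nondestructive run does not have exponentially small failure probability, so we combine several. Put $J=\lceil\sqrt L\rceil$ and $\Delta_*=(Cm2^J)^4$, with $C$ large. Then $\log\Delta_*=O(\log m+\sqrt L)$. If $\Delta_0\le\Delta_*$, Lemma C.2 alone proves the theorem. Assume $\Delta_0>\Delta_*$.

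*Independent runs.* A run takes $200m$ copies, starts from $\bar EI$, and applies Lemma C.4 to these same copies until $\Delta\le\Delta_*$. The errors form a geometric series with sum $O(m\Delta_*^{-1/4})\le2^{-J}$. A run that meets a failure symbol, or a matrix not between $\bar E^{-1}I$ and $\bar E^3I$, has failed and returns $\bar EI$.

Perform $J$ independent runs. Except with probability $2^{-J^2}\le2^{-L}$, at least one of their outputs $W_1,\dots,W_J$ is a $\Delta_*$-envelope.

*Combining the runs.* For each $i$, measure $200m$ fresh copies with $A=2^{-\Delta_*/2}W_i$. Let $\Sigma_i$ be the matrix (C.1) and $\hat\Sigma_i$ its empirical version. With $s=CL$, Lemma C.1 gives $\hat\Sigma_i\approx_s\Sigma_i$ for all $i$, except with probability $2^{-L}$.

By (C.1), $W_i'=2^s\hat\Sigma_i\succeq V$ whether or not run $i$ succeeded. For a successful run, (C.2) also gives $W_i'\preceq2^{\Delta_*/2+2+2s}\,V$. The harmonic mean
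$$
W=J\Big(\sum_iW_i'^{-1}\Big)^{-1}
$$
satisfies $V\preceq W\preceq JW_i'$ for every $i$. It is thus a $\Delta_1$-envelope with $\Delta_1=O(\Delta_*+L)$. We finish with Lemma C.2.

The number of copies is $O(mJ+m\log\Delta_1+L)=O(m\log m+m\sqrt L+L)$. Since $\Delta_*<\Delta_0$, every value of $\Delta$ that occurs is $O(\log\bar E+L)$. The time is therefore polynomial. ∎

## Appendix D. Tomography of general bosonic Gaussian states

### D.1 The Bures metric

We use two formulas from [BBP15]. First,
$$
F(\rho(\mu,V),\rho(\mu',V))^2=\exp\big(-\tfrac12|V^{-1/2}(\mu-\mu')|^2\big). \tag{D.1}
$$

Second, consider a smooth path $\rho_t=\rho(0,V_t)$ whose symplectic eigenvalues exceed $1$. Then $P(\rho_t,\rho_{t+dt})^2=\frac14\mathcal F\,dt^2+o(dt^2)$, where
$$
\mathcal F=\tfrac12\big\langle\dot V,\mathcal M^{-1}\dot V\big\rangle,\qquad \mathcal M(X)=VXV-\Omega X\Omega^{\mathsf T}, \tag{D.2}
$$
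and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt product. Since $P$ is a metric, the endpoints are at distance at most $\frac12\int\sqrt{\mathcal F}\,dt$.

For gauge-invariant paths $V=I+2N$, formula (D.2) reads, in terms of complex matrices,
$$
\mathcal F=2\big\langle\dot N,\mathcal L^{-1}\dot N\big\rangle,\qquad\mathcal L(X)=NX(I+N)+(I+N)XN. \tag{D.3}
$$

### D.2 Proof of Lemma 5.2

Shift the phase of every mode of the second copy by $\pi/2$, which changes $V$ to $\Omega V\Omega^{\mathsf T}$. Mix the two copies on a balanced beam splitter and discard one output. The covariance matrix of the other output is $V_+$, which commutes with $\Omega$.

Without the phase shift, the output would be $\rho(0,V)$. By monotonicity of $P$, it suffices to bound $P(\rho(0,V),\rho(0,\Omega V\Omega^{\mathsf T}))$.

Let $\kappa$ denote the Frobenius norm in the statement. It does not change when $V$ is rescaled. By continuity, we may therefore assume that all symplectic eigenvalues $\xi_j$ exceed $1$.

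Consider the path $e^{t\Omega}Ve^{-t\Omega}$ for $0\le t\le\pi/2$. It is a unitary orbit, so $\mathcal F$ is constant, and we compute it at $t=0$. Write $V=S\Xi S^{\mathsf T}$ with $S$ symplectic and $\Xi=\bigoplus_j\xi_jI_2$. Put $H=S^{\mathsf T}S$ and $H_\pm=(H\pm H^{-1})/2$.

Since $H\Omega=\Omega H^{-1}$, the matrix $H_+$ commutes with $\Omega$ and $H_-$ anticommutes with it. We have
$$
S^{-1}(\Omega V-V\Omega)S^{-\mathsf T}=\Omega(H\Xi-\Xi H^{-1})=\Omega(H_+\Xi-\Xi H_+)+\Omega(H_-\Xi+\Xi H_-).
$$
Let $h^\pm_{ij}$ be the squared Frobenius norm of the $2\times2$ block $(i,j)$ of $H_\pm$. Then
$$
\kappa^2=\sum_{i,j}\frac{(\xi_i-\xi_j)^2h^+_{ij}+(\xi_i+\xi_j)^2h^-_{ij}}{\xi_i\xi_j},\qquad
2\mathcal F=\sum_{i,j}\left(\frac{(\xi_i-\xi_j)^2h^+_{ij}}{\xi_i\xi_j-1}+\frac{(\xi_i+\xi_j)^2h^-_{ij}}{\xi_i\xi_j+1}\right).
$$

In $2\mathcal F$, the $h^-$ terms and those $h^+$ terms with $\xi_i\xi_j\ge2$ sum to at most $2\kappa^2$. For the remaining terms, $|\xi_i-\xi_j|\le\xi_i\xi_j-1<1$. Each of them is thus at most $h^+_{ij}$, and vanishes if $i=j$. Their sum is at most
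$$
\|H_+-I\|_F^2\le\|H_-\|_F^2\le\kappa^2/4.
$$
Here we used $\cosh x-1\le|\sinh x|$ and $(\xi_i+\xi_j)^2\ge4\xi_i\xi_j$.

Hence $\mathcal F\le2\kappa^2$, and the distance is at most $\frac\pi4\sqrt2\,\kappa\le2\kappa$. ∎

### D.3 Proof of Lemma 5.3

We first show that $\sqrt M$ and $\sqrt{\hat M}$ are close. Put $A=(M(I+M)^{-1})^{1/2}$, and define $B$ from $\hat M$ in the same way. Let $F=F(\rho_M,\rho_{\hat M})$. Hölder's inequality with exponents $4,2,4$ gives
$$
F^2\le\operatorname{tr}\sqrt{\rho_M}\sqrt{\rho_{\hat M}}=\frac{\sqrt{\det(I-A^2)\det(I-B^2)}}{\det(I-AB)} .
$$
Hua's identity, which can be checked by expanding both sides, states that
$$
(I-BA)(I-A^2)^{-1}(I-AB)=I-B^2+(A-B)(I-A^2)^{-1}(A-B).
$$
Taking determinants, we obtain
$$
F^{-4}\ge\det\Big(I+(I-B^2)^{-1/2}(A-B)(I-A^2)^{-1}(A-B)(I-B^2)^{-1/2}\Big)\ge1+\|A-B\|_F^2 .
$$
So $\|A-B\|_F\le2\varepsilon_0$.

Since $\|A\|\le\sqrt{2/3}$, both spectra lie in $[0,0.9]$. There the function $x\mapsto x/\sqrt{1-x^2}$ is $13$-Lipschitz. A scalar Lipschitz bound carries over to Hermitian matrices in Frobenius norm, so
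$$
\|\sqrt M-\sqrt{\hat M}\|_F\le26\,\varepsilon_0 .
$$

Now connect $N$ to $\hat N$. For $0\le t\le1$ and a small $\zeta>0$, let
$$
G_t=(1-t)\sqrt M+t\sqrt{\hat M}+\zeta I,\qquad M_t=G_t^2,\qquad N_t=Q^{-1}M_tQ^{-1}.
$$
Then $\|M_t-M\|\le1/4$, and hence $Q^2+M_t\succeq I/4$.

Conjugating (D.3) by the map $X\mapsto QXQ$ shows that the path $\rho_{N_t}$ has $\mathcal F=2\langle\dot M_t,\mathcal L_t^{-1}\dot M_t\rangle$, where
$$
\mathcal L_t(X)=M_tX(Q^2+M_t)+(Q^2+M_t)XM_t .
$$
As an operator on matrices, $\mathcal L_t$ dominates $X\mapsto\frac14(M_tX+XM_t)$. In an eigenbasis of $G_t$, with eigenvalues $g_i$, we get
$$
\mathcal F\le8\sum_{i,j}\frac{(g_i+g_j)^2}{g_i^2+g_j^2}\,|\dot G_{ij}|^2\le16\,\|\dot G\|_F^2 .
$$
The endpoints are thus within $2\|\dot G\|_F\le52\varepsilon_0$ of each other. Let $\zeta\to0$. ∎

### D.4 Proof of Proposition 5.4

Choose $n=O((m^2+L)/\varepsilon_0^2)$ so that Theorem 3.1 gives error $\varepsilon_0/2$, except with probability $2^{-L}$.

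The state $\rho_M^{\otimes n}$ is a mixture of states with a definite total photon number $\mathsf N$. This number is a sum of $mn$ independent geometric variables of mean at most $2$. So $\mathbf E(5/4)^{\mathsf N}\le2^{mn}$, and $\mathsf N\le B:=C(mn+L)$ except with probability $2^{-L}$. Exact phase estimation with controlled phase shifts measures $\mathsf N$ modulo a power of two larger than $B$.

In a sector with $\mathsf N\le B$, all weights have norm at most $B$. An elementary element of $\mathrm{SU}(m)$ acts by two phase shifts, possibly conjugated by a fixed beam splitter. Its controlled action on all copies takes $O(n)$ steps.

Moving $u$ by $\beta$ moves the estimate (3.1) by $O(B\beta)$ in purified distance. Apply Theorem 2.1 with $\beta=c\,\varepsilon_02^{-L}/B$, and return $\hat M=\tilde u\operatorname{diag}(\nu/n)\,\tilde u^\dagger$. ∎

### D.5 Proof of Theorem 5.5

Put $L=\lceil\log_2(10/\delta)\rceil$ and $\varepsilon_0=\varepsilon/1000$.

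*Step 1.* A heterodyne outcome $x\sim\mathcal N(\mu,(V+I)/2)$ satisfies $E/2\le\mathbf E|x|^2\le E$ and $\mathbf E|x|^4\le3(\mathbf E|x|^2)^2$. By the Paley–Zygmund inequality, $|x|^2\ge E/4$ with probability at least $1/12$.

Let $\bar E=2+4\max_i|x_i|^2$, with the maximum taken over $O(L)$ samples. Then $\bar E\ge E$ except with probability $2^{-L}$. By Markov's inequality, $\log\bar E=O(\log E+L)$ except with probability $2^{-L}$.

*Steps 2 and 3.* Theorem 5.1 gives a $32$-envelope. By (C.2), the corresponding measurement has $V\preceq\Sigma\preceq2^{18}V$. Apply it to $k=C(m^2+L)/\varepsilon_0^2$ original copies and to $k$ centered copies. Let $\hat\mu$ be the empirical mean of the first group, and put $\hat V=\hat\Sigma-A-\frac14A^\circ$ using the second.

For a fixed symmetric $H$ with $\|H\|_F=1$ and for $t\le1$, Bernstein's inequality for Gaussian quadratic forms gives
$$
\Pr\big[\,|\operatorname{tr}H(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I)|>t\,\big]\le2e^{-ckt^2}.
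$$
Take a union bound over a $\frac12$-net of at most $5^{4m^2}$ such matrices, and use a chi-squared tail bound for the mean. Except with probability $2\cdot2^{-L}$,
$$
\|V^{-1/2}(\hat V-V)V^{-1/2}\|_F\le\varepsilon_0,\qquad|V^{-1/2}(\hat\mu-\mu)|\le\varepsilon_0 .
$$

*Step 4.* Put $V'=S^{-1}VS^{-\mathsf T}$. The first bound gives $\|D^{-1/2}(V'-D)D^{-1/2}\|_F\le2\varepsilon_0$. Since $D$ commutes with $\Omega$ and $D\preceq2V'$,
$$
\|V'^{-1/2}(\Omega V'-V'\Omega)V'^{-1/2}\|_F\le8\varepsilon_0 .
$$
By Lemma 5.2, gauge averaging produces independent copies of a state $\rho_N$ with $P(\rho(0,V'),\rho_N)\le16\varepsilon_0$.

The matrix $I+2N=V'_+$ lies between $(1-2\varepsilon_0)D$ and $(1+2\varepsilon_0)D$. In particular $D\succeq(1+2\varepsilon_0)^{-1}I$. The choice of $Q$ therefore gives $\frac12I\preceq Q(I+N)Q\preceq2I$. So $M=QNQ$ satisfies the hypotheses of Lemma 5.3 and Proposition 5.4.

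*Steps 5 and 6.* These two results give $P(\rho_N,\rho_{\hat N})\le52\varepsilon_0$. By (D.1), replacing $\mu$ with $\hat\mu$ costs at most $\varepsilon_0$. Unitary invariance and the triangle inequality bound the total error by
$$
(1+16+52)\,\varepsilon_0\le\varepsilon .
$$

The failure probabilities sum to at most $(2+3+2+3)\,2^{-L}\le\delta$. Each step uses $O((m^2+L)/\varepsilon^2)$ copies and time polynomial in $m$, $\varepsilon^{-1}$, $L$ and $\log E$. ∎
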